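# How Many Resamples Does Halfspace Depth Need? Sharp Thresholds and Their Failure for Log-Concave Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $e$-value method of model selection averages the depths of bootstrap estimates within a cloud of other bootstrap estimates. We study the size $N$ that the cloud must reach before a fresh draw has positive halfspace depth, when the dimension $p$ grows and the resampling law has a log-concave density. The distribution function of $N$ is the expected measure of a random polytope, and it has been an open question whether this always has a sharp threshold on the logarithmic scale. We show that it need not, even for a convex body that fills all but an exponentially small fraction of the cube. We then determine what holds instead. The transition in $\log N$ has width $O(p)$, with a constant that we find within a factor of two. On scales strictly between $\sqrt p$ and $p$, the possible limit laws of $\log N$ are exactly those with a log-concave distribution function. For the linearized bootstrap with standard exponential weights, we prove a sharp threshold at $\log N\sim p/2$ whenever the largest leverage tends to zero. No fixed bound on the leverages guarantees a sharp threshold.

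## 1 Introduction

Let $\hat\theta\in\mathbb R^p$ be an estimate computed from $n$ observations, and consider its resampled version

$$
Y=\hat\theta+\tau\sum_{i=1}^n (W_i-1)\,a_i, \tag{1.1}
$$

where $a_i\in\mathbb R^p$ is the estimated influence of observation $i$, $\tau>0$ is a scale, and the $W_i$ are independent standard exponential weights. This is a linearization of the generalized bootstrap of Chatterjee and Bose (2005).

Majumdar and Chatterjee (2017) built a variable selection method on resamples of this kind. They score the full model by the average depth of one set of resamples within a second set $Y_1,\dots,Y_R$. This score, the *$e$-value*, is the benchmark for the $p$ models that omit one predictor. Their theory fixes $p$ and lets $R\to\infty$, and their simulations use the halfspace depth of Tukey (1975). Among the topics they leave for later work are growing dimension, and the full distribution of the depth as opposed to its mean.

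These two topics together decide what the method costs, because halfspace depth vanishes outside the convex hull of the cloud. Let $Y,Y_1,Y_2,\dots$ be independent with law $P$, and let $N$ be the first $R$ at which $Y$ has positive depth among $Y_1,\dots,Y_R$. Then

$$
\Pr(N\le R)=\mathbb E\,P\big(\operatorname{conv}\{Y_1,\dots,Y_R\}\big). \tag{1.2}
$$

The right side of (1.2) has a long history. Dyer, Füredi and McDiarmid (1992) proved that for the cube it jumps from 0 to 1 as $p^{-1}\log R$ crosses a constant. Related thresholds were found for Gaussian and spherical samples (Pivovarov, 2007) and for product laws (Gatzouras and Giannopoulos, 2009). Brazitikos, Giannopoulos and Pafis (2024) asked whether there is a sharp threshold for general log-concave laws, a class that contains (1.1). They proved one under conditions whose main part is that the Cramér transform of $P$ has small relative variance.

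Later work compared this transform with halfspace depth (Brazitikos and Chasapis, 2025), bounded its moments (Giannopoulos and Tziotziou, 2026), and related its fluctuations to those of the depth for convex bodies (Pafis, 2026). Brazitikos and Pafis (2026) treat atomic laws. To our knowledge, the question has remained open both for log-concave densities and for convex bodies.

**Our results.** We answer the question in the negative and describe the transition that occurs instead.

1. Intersecting the cube with an ellipsoid can destroy its threshold, although only an exponentially small fraction of the volume is removed (Theorem 4.1).
2. For every log-concave density, the transition in $\log N$ has width $O(p)$. The threshold is therefore sharp whenever the median of $N$ is superexponential (Theorem 4.2).
3. On any scale $b_p$ with $\sqrt p\ll b_p\ll p$, the limit laws of $\log N$ are exactly those with a log-concave distribution function (Theorem 4.3).
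4. For the bootstrap (1.1), a bound on the leverages guarantees a sharp threshold if and only if that bound tends to zero. The critical size is then $e^{p/2+o(p)}$ (Theorem 4.4).

A simple example shows the phenomenon. Fix $c>0$ and put $k=p-1>2c$. Take independent $Z\sim\mathcal N(0,I_k)$ and $U\sim\mathrm{Exp}(1)$, and let

$$
Y=\big(U+c\|Z\|^2/k,\ Z\big).
$$

The density of $Y$ at $(x_0,x)$ is proportional to $\exp\{-x_0-(1/2-c/k)\|x\|^2\}$ on the convex set $x_0\ge c\|x\|^2/k$, so it is log-concave. We show in the appendix that

$$
\frac{\log N}{p}\ \leadsto\ \frac12+\frac12\,\ell\big(\min\{U/c,1\}\big),
\qquad \ell(v)=v-1-\log v. \tag{1.3}
$$

Thus the single variable $U$ changes the required number of resamples by a factor exponential in $p$.

**Structure of paper.** Section 2 gives definitions and the published results that we use. Section 3 relates $N$ to the Cramér transform. Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in the appendix.

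**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb E$ and $\mathbb V$ for expectation and variance, and $\leadsto$ for convergence in distribution. Differential entropy, the trace of Fisher information, relative entropy and quadratic Wasserstein distance are denoted by $\mathsf H$, $\mathsf J$, $\mathsf{KL}$ and $\mathcal W_2$. Limits are taken as $p\to\infty$ unless stated otherwise.

## 2 Preliminaries

### 2.1 Resampling laws

A law $P$ on $\mathbb R^p$ is called *log-concave* if it has a density $f=e^{-\psi}$ with $\psi:\mathbb R^p\to(-\infty,\infty]$ convex. Uniform laws on convex bodies are examples.

In (1.1) we condition on the data and assume that the $a_i$ span $\mathbb R^p$. The law of $Y$ is then log-concave, as a surjective affine image of a log-concave law. Its *leverages* are

$$
h_i=a_i^T\Big(\sum_{j=1}^n a_ja_j^T\Big)^{-1}a_i,\qquad h=\max_i h_i .
$$

They satisfy $\sum_i h_i=p$. For the mean of observations $z_1,\dots,z_n$, one has $a_i=(z_i-\bar z)/n$.

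### 2.2 Depth and the Cramér transform

The halfspace depth and the Cramér transform of $P$ at $y$ are

$$
D(y,P)=\inf_{\|u\|=1}\Pr\{u^T(Y-y)\ge0\},\qquad
L(y)=-\log\inf_{\xi\in\mathbb R^p}\mathbb E\,e^{\xi^T(Y-y)} .
$$

Both are affine invariant. The function $L$ is convex and nonnegative, and it vanishes at the mean.

### 2.3 Results used from the literature

For log-concave $P$ we use the following.

- **(A1)** If $\eta\in(0,1)$ and Borel sets satisfy $C\supseteq\eta B+(1-\eta)T$, then $P(C)\ge P(B)^\eta P(T)^{1-\eta}$ (Prékopa, 1973). In particular, $t\mapsto P(\varphi\le t)$ is log-concave for every convex $\varphi$.
- **(A2)** Every closed halfspace containing the mean has probability at least $1/e$. This is Grünbaum's inequality; see Lovász and Vempala (2007).
- **(A3)** $\mathbb E\psi(Y)\le\inf\psi+p$ and $\mathbb V\psi(Y)\le p$ (see Fradelizi, Madiman and Wang, 2016).
- **(A4)** A density proportional to $e^{\xi x-sx^2}$ on an interval, with $s>0$, has variance at most $1/(2s)$ (Brascamp and Lieb, 1976).

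With $Z\sim\mathcal N(0,I_p)$ we also use the following.

- **(B1)** If $V$ is centered and $\mathbb E\,V^T\nabla\varphi(V)=\mathbb E\operatorname{tr}\{T(V)\nabla^2\varphi(V)\}$ for all smooth test functions $\varphi$, then $\mathcal W_2^2(V,Z)\le\mathbb E\|T(V)-I_p\|_F^2$ (Ledoux, Nourdin and Peccati, 2015).
- **(B2)** If $K$ is a finite intersection of symmetric slabs, then $\Pr(Z\in K)$ is at least the product of their probabilities (Šidák, 1967). Moreover $\mathbb E\operatorname{dist}(Z,K)^2\le-2\log\Pr(Z\in K)$, by the transportation inequality of Talagrand (1996).
- **(B3)** If $V$ has a density and finite variance, and is independent of $Z$, then $\mathsf H(V+\sqrt tZ)-\mathsf H(V)=\frac12\int_0^t\mathsf J(V+\sqrt sZ)\,ds$. This is de Bruijn's identity; see Barron (1986).

## 3 The Monte Carlo size of an e-value

Let $\hat P_R$ be the empirical law of $Y_1,\dots,Y_R$. The Monte Carlo $e$-value of the full model is an average of terms distributed as $D(Y,\hat P_R)$. Put

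$$
N=\min\{R: D(Y,\hat P_R)>0\},\qquad R_\alpha=\min\{R:\Pr(N\le R)\ge\alpha\}.
$$

**Definition 3.1.** A sequence of laws $P_p$ on $\mathbb R^p$ has a *sharp threshold* if $\log N/t_p\to1$ in probability for some constants $t_p>0$.

Equivalently, for every $\delta\in(0,1)$, the quantity (1.2) tends to 0 when $\log R\le(1-\delta)t_p$ and to 1 when $\log R\ge(1+\delta)t_p$. If $\log N/p$ has a nondegenerate limit law, then no subsequence has a sharp threshold.

The next proposition reduces the study of $N$ to that of $L(Y)$. It also shows that an accurate depth costs only a polynomial factor more than a positive one.

**Proposition 3.2.** *There is a universal $p_0$ such that the following hold for all $p\ge p_0$ and all log-concave $P$ on $\mathbb R^p$.*

1. *With probability at least $1-5p^{-1/2}$, both $\log N$ and $-\log D(Y,P)$ are within $10\log p$ of $L(Y)$.*
2. *If $D(y,P)\ge e^{-p^2}$ and $R\ge p^6/D(y,P)$, then $|D(y,\hat P_R)/D(y,P)-1|\le1/p$ with probability at least $1-1/p$.*

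**Remark.** This proposition assembles known ideas. The link between depth and convex hulls goes back to Dyer et al. (1992) and was sharpened by Hayakawa, Lyons and Oberhauser (2023). The comparison of depth with $L$ is due to Brazitikos and Chasapis (2025). The proof also uses that $L(Y)$ is typically $O(p\log p)$, which follows from Giannopoulos and Tziotziou (2026). We prove the versions that we need.

## 4 Theoretical results

### 4.1 Failure of the threshold

**Theorem 4.1.** *Let $k=p-1$, and let $P_p$ be uniform on the convex body*

$$
K_p=\Big\{(u,x)\in[-1,1]\times[-1,1]^k:\ \frac{\|x\|^2}{k}+\frac{u^2}{10}\le\frac9{20}\Big\}.
$$

*Then $K_p$ fills a fraction at least $1-e^{-k/1800}$ of the cube. There is a positive, continuous, strictly decreasing function $\phi$ on $[0.35,0.45]$ such that, with $U$ uniform on $[-1,1]$,*

$$
\frac{\log N}{p}\ \leadsto\ \phi\Big(\frac9{20}-\frac{U^2}{10}\Big).
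$$

*The variables $L(Y)/p$ and $-p^{-1}\log D(Y,P_p)$ have the same limit. In particular, there is no sharp threshold.*

The body $K_p$ is symmetric in every coordinate hyperplane, so that symmetry does not restore the threshold. The theorem also shows that the parameter $\mathbb VL(Y)/\{\mathbb EL(Y)\}^2$ of Brazitikos et al. (2024) need not tend to zero for convex bodies.

The mechanism is as follows. The depth of $y$ is governed by the exponential tilt of $P$ that has mean $y$. A typical point of the cube has $\|x\|^2/k\approx1/3$. A draw from the tilt centered at that point has $\|x\|^2/k>0.46$. A constraint placed between these two levels removes almost no mass, but changes typical depths by exponential factors. Making the level depend on one coordinate makes those factors random.

### 4.2 Width and shape of the transition

The fluctuations in Theorem 4.1 have the largest possible order.

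**Theorem 4.2.** *Fix $0<\alpha<\beta<1$. With the supremum taken over log-concave laws on $\mathbb R^p$,*

$$
\frac12\log\frac{\log\alpha}{\log\beta}\ \le\ \limsup_{p\to\infty}\ \sup_P\ \frac1p\log\frac{R_\beta}{R_\alpha}\ \le\ \log\frac{\log\alpha}{\log\beta}.
$$

*Consequently, every sequence of log-concave laws with $p^{-1}\log R_{1/2}\to\infty$ has a sharp threshold.*

We next identify the possible shapes of the transition. Log-concavity below refers to the distribution function $G$ itself, which need not have a density.

**Theorem 4.3.** *Let $G$ be a distribution function on $\mathbb R$, and consider the statement*

$$
(\log N-c_p)/b_p\ \leadsto\ G. \tag{4.1}
$$

1. *If (4.1) holds for log-concave laws $P_p$ and constants with $b_p/\log p\to\infty$, then $G$ is log-concave. If $G$ is also nondegenerate, then $b_p=O(p)$.*
2. *Conversely, let $G$ be log-concave, and let $b_p/\sqrt p\to\infty$ and $b_p/p\to0$. Then (4.1) holds for some log-concave laws $P_p$ and constants $c_p$.*

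By Proposition 3.2, the same classification applies to $-\log D(Y,P_p)$.

### 4.3 Thresholds for the bootstrap

The laws (1.1) form a special class, and one might hope that they escape Theorem 4.1. This depends on their leverages.

**Theorem 4.4.** *Let $P_p$ be the law of (1.1), with the $a_i$ spanning $\mathbb R^p$.*

1. *If $h\to0$, then $\log N/p\to1/2$ in probability.*
2. *For every integer $m\ge1$, there are data sets of size $n=m(3p-2)$, with $\hat\theta$ their mean and $h\le1/m$, for which $\log N/p$ has a nondegenerate limit law.*

The assumption in part 1 has the form of Huber's (1973) condition for least squares, and no rate is required. Part 2 shows that it cannot be replaced by any fixed bound, however small.

**Corollary 4.5.** *Assume the conditions of Theorem 4.4(1), and let $p^{-1}\log R\to c$. If $c<1/2$, then $D(Y,\hat P_R)=0$ with probability tending to one. If $c>1/2$, then $D(Y,\hat P_R)/D(Y,P_p)\to1$ in probability.*

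Below the threshold, therefore, almost all terms of the full-model $e$-value are zero. Above it, almost all have small relative error. By affine invariance, the choice of $\tau$ has no effect on this.

## 5 Conclusion

Log-concavity does not imply that the logarithm of halfspace depth concentrates. It implies a transition of width $O(p)$, whose limiting distribution functions on scales above $\log p$ are log-concave. For the bootstrap (1.1), vanishing leverages restore concentration and put the cost of a typical depth evaluation at $e^{p/2+o(p)}$ resamples.

These results are asymptotic and concern exact halfspace depth. They do not apply to Mahalanobis depth, which Majumdar and Chatterjee (2022) use in their later simulations, or to Gamma weights of shape below one, which are not log-concave. We make no claim about the consistency of the resulting variable selection. The factor of two in Theorem 4.2 remains open, as does a complete list of the limits at the largest scale $b_p\asymp p$.

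## A Proofs of theoretical results

Write $I(y)=-\log D(y,P)$, and recall that $\ell(v)=v-1-\log v$, with $\ell(\infty)=\infty$.

**Lemma A.1.** *Let $P$ be log-concave with density $f=e^{-\psi}$.*

*(a) $L\le I$ everywhere, and $\ell(I)\le L$ wherever $I\ge1$.*

*(b) Let $Q$ be log-concave with density $q$ and mean $y$. If $Q(q\le e^tf)\ge3/4$, then $L(y)\le t+\log10$.*

*(c) If $L(x)<\infty$, $f(z)>0$ and $0<\eta<1$, then*

$$
L(\eta x+(1-\eta)z)\le L(x)+p\log(1/\eta)+(1-\eta)\{\psi(z)-\psi(x)\}.
$$

*Proof.* (a) The first inequality is Markov's. The second is trivial when $I=1$. When $I>1$, fix a direction $u$, put $V=u^T(Y-y)$, and suppose that $\pi=\Pr(V\ge0)<1/e$.

If $\pi=0$, then $\mathbb Ee^{tV}\to0$ as $t\to\infty$, so $L(y)=\infty$. Otherwise the tail of $V$ is continuous and, by (A1), log-concave. Hence $\Pr(V\ge v)\le\pi e^{-bv}$ for all $v\in\mathbb R$ and some $b>0$. Thus $e^{bV}$ is stochastically smaller than $\pi/U$, with $U$ uniform on $(0,1)$. For $0<\epsilon<1$ this gives

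$$
e^{-L(y)}\le\mathbb Ee^{(1-\epsilon)bV}\le\pi^{1-\epsilon}/\epsilon .
$$

The choice $\epsilon=1/\log(1/\pi)$ yields $L(y)\ge\ell(\log(1/\pi))$. Now take the supremum over $u$.

(b) By (A2), every closed halfspace containing $y$ has $P$-probability at least $e^{-t}(1/e-1/4)\ge e^{-t}/10$. Apply (a).

(c) By (a), $x$ has positive depth, so it is interior to $\{f>0\}$. Let $g$ be a subgradient of $\psi$ at $x$. For $v=\eta w+(1-\eta)z$ with $f(w)>0$,

$$
\psi(v)\le\eta\psi(w)+(1-\eta)\psi(z)\le\psi(w)+(1-\eta)\{\psi(z)-\psi(x)-g^T(w-x)\}.
$$

Put $y=\eta x+(1-\eta)z$. Changing variables from $v$ to $w$ gives, for every $\xi$,

$$
\int e^{\xi^T(v-y)}f(v)\,dv\ \ge\ \eta^pe^{-(1-\eta)\{\psi(z)-\psi(x)\}}\int e^{\{\eta\xi+(1-\eta)g\}^T(w-x)}f(w)\,dw .
$$

The last integral is at least $e^{-L(x)}$. ∎

The next proof and that of Theorem 4.2 use the set

$$
T=\{z:|\psi(z)-\mathbb E\psi(Y)|\le p^{3/4}\}.
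$$

By (A3) and Chebyshev's inequality, $P(T)\ge1-p^{-1/2}$.

**Proof of Proposition 3.2.** *Part 2.* Write $D=D(y,P)$ and $\rho=RD\ge p^6$. Almost surely the vectors $v_r=Y_r-y$ span $\mathbb R^p$. Given $u\ne0$, consider the cone of vectors $u'$ that satisfy $v_r^Tu'\le0$ whenever $v_r^Tu<0$, and $v_r^Tu'\ge0$ otherwise. This polyhedral cone is pointed and contains $u$. It therefore has an extreme ray $u'$, which is orthogonal to $p-1$ linearly independent $v_r$. Moreover, $v_r^Tu'>0$ implies $v_r^Tu\ge0$.

It follows that $R\,D(y,\hat P_R)$ is at least the smallest count in an open halfspace whose boundary passes through $y$ and $p-1$ sample points. There are at most $2R^{p-1}$ such halfspaces. Given its defining points, each count dominates a $\mathrm{Binomial}(R-p+1,D)$ variable, whose mean lies in $[\rho-p,\rho]$. By Chernoff's bound, the count is below $(1-1/p)\rho$ with probability at most $e^{-\rho/(8p^2)}$.

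For the upper deviation, use one halfspace of probability $D$, which exists because $P$ has a density. Its count exceeds $(1+1/p)\rho$ with probability at most $e^{-\rho/(3p^2)}$. Since $\log R\le p^2+\log\rho$, the total failure probability is at most

$$
3\exp\{p^3+p\log\rho-\rho/(8p^2)\}.
$$

This is at most $1/p$ for large $p$, uniformly in $\rho\ge p^6$.

*Part 1.* Let $\mu$ be the mean of $P$, and put $\eta=p^{-2}$. For $z\in T$, Jensen's inequality and (A3) give $-p\le\psi(z)-\psi(\mu)\le2p$. By Lemma A.1(c),

$$
L\le2p\log p+2p\quad\text{on}\quad T'=\eta\mu+(1-\eta)T .
$$

Log-concavity and a change of variables give

$$
P(T')\ge(1-\eta)^pe^{-\eta p}P(T)\ge1-2/p-p^{-1/2}.
$$

Since $\ell(v)\ge v/2-1$, Lemma A.1(a) shows that $I\le2L+2\le p^2$ on $T'$ for large $p$. A second application gives $L\le I\le L+3\log p$ there.

Now condition on $Y=y\in T'$. If $N\le R$, then some $Y_r$ with $r\le R$ lies in a fixed halfspace of probability $D$. Hence $\Pr(N\le R\mid Y=y)\le RD$, and $\log N\ge I(y)-\log p$ except with probability $1/p$. By part 2, $N\le\lceil p^6/D\rceil\le p^7/D$ except with probability $1/p$. Adding the failure probabilities proves the claim. ∎

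**Proof of (1.3).** For $t>-1$ put $\rho=1+2ct/k$. The cumulant generating function of $Y$ at $(-t,\xi)$ is

$$
-\log(1+t)-\frac k2\log\rho+\frac{\|\xi\|^2}{2\rho},
$$

and it is infinite for $t\le-1$. At $y=(u+c\|x\|^2/k,\,x)$ with $u>0$, optimizing over $\xi$ gives

$$
L(y)=\frac{\|x\|^2}{2}+\sup_{t>-1}\Big\{-tu+\frac k2\log\Big(1+\frac{2ct}k\Big)+\log(1+t)\Big\}.
$$

For negative $t$, the expression in braces is at most $u$. For $t=ks/(2c)\ge0$ we have $0\le\log(1+t)\le\log\{k/(2c)\}+\log(1+s)$. Hence the supremum, divided by $k$, tends to

$$
\tfrac12\sup_{s\ge0}\{\log(1+s)-su/c\}=\tfrac12\,\ell(\min\{u/c,1\}).
$$

Since $\|Z\|^2/k\to1$, Proposition 3.2 finishes the proof. ∎

**Proof of Theorem 4.1.** Put $v(u)=0.45-0.1u^2$, so that the constraint defining $K_p$ is $\|x\|^2/k\le v(u)$. Let $X$ be uniform on $[-1,1]$. Since $v\ge0.35=\mathbb EX^2+1/60$, Hoeffding's inequality shows that the volume fraction $\kappa$ of $K_p$ is at least $1-e^{-k/1800}$.

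*Step 1: the function $\phi$.* For $s\ge0$ and $|x|<1$, let $\nu_{x,s}$ be the law on $[-1,1]$ with density proportional to $e^{\xi w-sw^2}$, where $\xi=\xi(x,s)$ is chosen to give mean $x$. Let $m_2(x,s)$ be its second moment, and put

$$
\lambda_s(x)=\xi x-\log\mathbb Ee^{\xi X-sX^2},\qquad\Gamma(s)=\mathbb E\lambda_s(X).
$$

The value $\xi(x,s)$ maximizes the first expression over $\xi$, so $\partial_s\lambda_s(x)=m_2(x,s)\in[0,1]$. Also $0\le\lambda_0(x)\le\log\{2/(1-|x|)\}$ by Lemma A.1(a), and $\lambda_0(x)>0$ for $x\ne0$. Thus $\Gamma$ is finite and continuously differentiable, with $\Gamma(0)>0$ and $\Gamma'(s)=\mathbb Em_2(X,s)$.

Jensen's inequality gives $m_2(x,0)\ge x^2$. Since $X^2$ and $\cosh\xi X$ both increase with $|X|$, we also have

$$
m_2(x,0)=\frac{\mathbb E(X^2\cosh\xi X)}{\mathbb E\cosh\xi X}\ge\frac13 .
$$

Together with (A4), these bounds give

$$
\Gamma'(0)\ge\mathbb E\max\{X^2,1/3\}=\frac13+\frac2{9\sqrt3}>0.46,
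\qquad
\Gamma'(s)\le\frac13+\frac1{2s}.
$$

For $w\in(1/3,0.46)$, define $\phi(w)=\sup_{s\ge0}\{\Gamma(s)-sw\}$. The supremum is attained at some $s(w)>0$, and $\Gamma'(s(w))=w$. The function $\phi$ is positive and convex, hence continuous. It is strictly decreasing, because $\phi(w')\ge\phi(w)+s(w)(w-w')$ for $w'<w$.

Now fix $u\in(-1,1)$, let $x_1,x_2,\dots$ be independent copies of $X$, and put $y=(u,x_1,\dots,x_k)$. We claim that $L(y)/k\to\phi(v(u))$ almost surely.

*Step 2: lower bound.* Take $s=s(v(u))$. By concavity of $v$, every $(\tilde u,\tilde x)\in K_p$ satisfies

$$
-sk\,v'(u)(\tilde u-u)\le sk\,v(u)-s\|\tilde x\|^2 .
$$

In the definition of $L$, use the vector with first coordinate $-sk\,v'(u)$ and remaining coordinates $\xi(x_j,s)$. Apply the last inequality and then enlarge the domain of integration to the cube. This gives

$$
L(y)\ge\sum_{j=1}^k\lambda_s(x_j)-sk\,v(u)+\log\kappa=k\{\phi(v(u))+o(1)\}
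$$

by the strong law of large numbers.

*Step 3: upper bound.* Fix $w\in(1/3,v(u))$ and take $s=s(w)$. Choose $\delta>0$ so that $[u-\delta,u+\delta]\subset(-1,1)$ and $v>w$ on this interval. Let $Q$ be the product of the uniform law on the interval and the laws $\nu_{x_j,s}$. It is log-concave with mean $y$.

For $(\tilde u,\tilde x)\sim Q$, the variable $\|\tilde x\|^2/k$ has variance at most $1/k$, and its mean tends to $\Gamma'(s)=w$. Hence $Q(K_p)\to1$. On $K_p$, the logarithm of the density ratio of $Q$ to $P_p$ is at most

$$
\log(1/\delta)+\sum_{j=1}^k\log\{2q_j(\tilde x_j)\},
$$

where $q_j$ is the density of $\nu_{x_j,s}$. By (A3) the sum has $Q$-variance at most $k$. Its $Q$-mean is

$$
\sum_{j=1}^k\{\lambda_s(x_j)-s\,m_2(x_j,s)\}=k\{\phi(w)+o(1)\}.
$$

Lemma A.1(b) gives $\limsup L(y)/k\le\phi(w)$. Letting $w\uparrow v(u)$ along a sequence proves the claim.

Finally, the total variation distance between $P_p$ and the uniform law on the cube is $1-\kappa\to0$. Thus $L(Y)/p\leadsto\phi(v(U))$, and Proposition 3.2 gives the other two limits. ∎

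**Proof of Theorem 4.2.** Put $F(t)=P(L\le t)$ and $B=\{L\le t\}\cap T$. By Lemma A.1(c), $L\le t+p\log(1/\eta)+2p^{3/4}$ on $\eta B+(1-\eta)T$. So (A1) gives

$$
F\big(t+p\log(1/\eta)+2p^{3/4}\big)\ \ge\ \big(F(t)-p^{-1/2}\big)_+^{\eta}\,(1-p^{-1/2}). \tag{A.1}
$$

Take $t=\log R_\alpha+10\log p$. Proposition 3.2 gives $F(t)\ge\alpha-5p^{-1/2}$. Fix $0<\eta<\log\beta/\log\alpha$, so that $\alpha^\eta>\beta$. Then (A.1) and Proposition 3.2 show that, for large $p$ and uniformly in $P$,

$$
\log R_\beta\le\log R_\alpha+p\log(1/\eta)+2p^{3/4}+20\log p .
$$

Letting $\eta$ increase to $\log\beta/\log\alpha$ proves the upper bound.

For the lower bound, use (1.3) with $c>-\log\alpha$. For $\gamma\in\{\alpha,\beta\}$, the limit law has the unique $\gamma$-quantile $\frac12+\frac12\ell(-c^{-1}\log\gamma)$. Therefore

$$
\frac1p\log\frac{R_\beta}{R_\alpha}\to\frac12\log\frac{\log\alpha}{\log\beta}-\frac{\log(\beta/\alpha)}{2c}.
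$$

Now let $c\to\infty$.

The upper bound shows that $(\log N-\log R_{1/2})/p$ is tight along every sequence of log-concave laws. This proves the last assertion, with $t_p=\log R_{1/2}$. ∎

**Proof of Theorem 4.3.** *Part 1.* By Proposition 3.2, the functions $t\mapsto P_p(L\le c_p+b_pt)$ converge to $G$ at its continuity points. They are log-concave by (A1). The inequality defining log-concavity passes to the limit at continuity points, and then to all points by right continuity.

If $G$ is nondegenerate, choose continuity points $t_1<t_2$ and levels with $0<\alpha<G(t_1)\le G(t_2)<\beta<1$. For large $p$ we have $b_p(t_2-t_1)\le\log(R_\beta/R_\alpha)$. This is $O(p)$ by Theorem 4.2.

*Part 2.* For $u>0$ put $\varphi(u)=\inf\{t:-\log G(t)\le u\}$. This function is finite and nonincreasing, and it is convex because $-\log G$ is convex. If $U\sim\mathrm{Exp}(1)$, then $\varphi(U)$ has distribution function $G$.

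Fix $M>1$. Let $\varphi_M$ equal $\varphi-\varphi(M)$ on $[1/M,M]$ and vanish on $[M,\infty)$, and extend it to the left along a supporting line. It is convex, nonnegative, nonincreasing and Lipschitz on $\mathbb R$. With $k=p-1$ and $b=b_p$, define $P_p$ by the density

$$
f(u,x)=\kappa^{-1}f_0(u,x)\exp\Big\{-b\,\varphi_M\big(u+2M(2-\|x\|^2/k)\big)\Big\},
$$

where $f_0$ is the density of $\mathrm{Exp}(1)\otimes\mathcal N(0,I_k)$ and $\kappa$ is the normalizing constant. The argument of $\varphi_M$ is concave in $(u,x)$, so $f$ is log-concave. The exponential factor is at most one, and it equals one when $u>0$ and $\|x\|^2\le3k/2$. Hence $\kappa\to1$, and the total variation distance between $f$ and $f_0$ tends to zero.

We claim that for fixed $u>0$ and any sequence with $\|x\|^2/k\to1$,

$$
L(u,x)=\|x\|^2/2+b\,\varphi_M(u)+o(b). \tag{A.2}
$$

For the upper bound, fix $\delta\in(0,u)$. Let $Q$ be the law of $(\tilde u,\tilde x)$, where $\tilde u$ is uniform on $[u-\delta,u+\delta]$ and $\tilde x=x+Z$ with an independent $Z\sim\mathcal N(0,I_k)$. Under $Q$, $\|\tilde x\|^2/k\to2$ in probability. The logarithm of the density ratio of $Q$ to $P_p$ is therefore

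$$
\|x\|^2/2+x^TZ+b\,\varphi_M(\tilde u)+o_P(b).
$$

Here $x^TZ=O_P(\sqrt k)=o_P(b)$. Apply Lemma A.1(b) and let $\delta\downarrow0$.

For the lower bound, let $-\sigma\le0$ be a subgradient of $\varphi_M$ at $u$. Use the vector $(-b\sigma,x)$ in the definition of $L$, and bound $\varphi_M$ below by its supporting line at $u$. The terms involving $b\sigma(\tilde u-u)$ cancel. With $t=2Mb\sigma/k\to0$, this leaves

$$
e^{-L(u,x)}\le\kappa^{-1}e^{-b\varphi_M(u)-\|x\|^2/2}\ \mathbb E\exp\{t(2k-\|x+Z\|^2)\}.
$$

The logarithm of the last expectation is

$$
2kt-\frac k2\log(1+2t)-\frac{t\|x\|^2}{1+2t}=t(k-\|x\|^2)+O(kt^2)=o(b).
$$

This proves (A.2).

Under $f_0$ we have $\|x\|^2=k+o_P(b)$. Hence (A.2) and Proposition 3.2 give

$$
\frac{\log N-p/2}{b_p}+\varphi(M)\ \leadsto\ \varphi_M(U)+\varphi(M).
$$

The right side equals $\varphi(U)$ when $1/M\le U\le M$. Since weak convergence is metrizable, we can let $M=M_p\to\infty$ slowly enough that (4.1) holds with $c_p=p/2-b_p\varphi(M_p)$. ∎

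**Proof of Theorem 4.4.** *Part 1.* Let $A$ be the matrix with columns $a_i$. By affine invariance we may take $Y=A(W-\mathbf 1)$ and $AA^T=I_p$, so that $h_i=\|a_i\|^2$. The cumulant generating function of $Y$ is

$$
\Lambda(\xi)=\sum_i\{-a_i^T\xi-\log(1-a_i^T\xi)\}
$$

when all $a_i^T\xi<1$, and is infinite otherwise. By Proposition 3.2, it suffices to show that $L(Y)/p\to1/2$ in probability.

*Step 1: Gaussian approximation.* Fix $\beta\in(0,1]$. Let $V_i$ be independent Gamma variables of shape $\beta$ and scale one, and put $S_\beta=A(V-\beta\mathbf 1)/\sqrt\beta$. Integration by parts gives $\mathbb E(V_i-\beta)g(V_i)=\mathbb EV_ig'(V_i)$. Hence (B1) applies to $S_\beta$ with the matrix $\mathbb E\{\sum_i(V_i/\beta)a_ia_i^T\mid S_\beta\}$, and

$$
\mathcal W_2^2(S_\beta,Z)\le\sum_ih_i^2/\beta\le hp/\beta=o(p). \tag{A.3}
$$

*Step 2: lower bound.* Fix $\epsilon\in(0,1)$, and let $K=\{\xi:\max_i|a_i^T\xi|\le\epsilon\}$. On $K$, the power series of the logarithm gives $\Lambda(\xi)\le\|\xi\|^2/\{2(1-\epsilon)\}$. Using $(1-\epsilon)\xi$ in the definition of $L$, where $\xi$ is the projection of $y$ on $K$, we obtain

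$$
L(y)\ge\frac{1-\epsilon}2\big\{\|y\|^2-\operatorname{dist}(y,K)^2\big\}.
$$

Markov's inequality gives $\Pr(|a_i^TZ|>\epsilon)\le3h_i^2/\epsilon^4$. For large $p$, (B2) then gives $\Pr(Z\in K)\ge e^{-6hp/\epsilon^4}$, and so $\mathbb E\operatorname{dist}(Z,K)^2=o(p)$. By (A.3) with $\beta=1$, we have $\|Y\|^2/p\to1$ and $\operatorname{dist}(Y,K)^2/p\to0$ in probability. Since $\epsilon$ is arbitrary and $L\ge0$,

$$
\mathbb E\{1/2-L(Y)/p\}_+\to0. \tag{A.4}
$$

*Step 3: entropy.* We show that, for fixed $\beta$,

$$
\mathsf H(S_\beta)\ge\frac p2\log(2\pi e)-o(p). \tag{A.5}
$$

Fix $t>0$ and take $Z$ independent of $S_\beta$. The vector $S_\beta+\sqrt tZ$ has mean zero and covariance $(1+t)I_p$. Applying convexity of relative entropy to an optimal coupling in (A.3) gives

$$
\frac p2\log\{2\pi e(1+t)\}-\mathsf H(S_\beta+\sqrt tZ)=\mathsf{KL}\big(S_\beta+\sqrt tZ\,\big\|\,\mathcal N(0,(1+t)I_p)\big)\le\frac{hp}{2\beta t}.
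$$

Next, $S_\beta+\sqrt sZ$ has the law of $AX$, where the $X_i$ are independent copies of $\bar V+\sqrt sZ_1$ and $\bar V=(V_1-\beta)/\sqrt\beta$. If $r(X)$ is the score of $X$, then the score of $AX$ is $\mathbb E\{Ar(X)\mid AX\}$, because $AA^T=I_p$. Hence $\mathsf J(AX)\le p\,\mathsf J(X_1)$, a standard Fisher information inequality (see Zamir, 1998). Integrating over $s$ with (B3),

$$
\mathsf H(S_\beta+\sqrt tZ)-\mathsf H(S_\beta)\le p\,\{\mathsf H(\bar V+\sqrt tZ_1)-\mathsf H(\bar V)\}.
$$

Since $\mathsf H(\bar V)$ is finite, (B3) shows that the term in braces tends to zero as $t\downarrow0$. Letting first $p\to\infty$ and then $t\downarrow0$ proves (A.5).

*Step 4: upper bound.* Fix $\beta\in(0,1)$ and put $\alpha=1-\beta$. Split each weight as $W_i=V_i+V_i'$, with independent Gamma summands of shapes $\beta$ and $\alpha$. Then $Y=\sqrt\beta S_\beta+S'$, where $S'=A(V'-\alpha\mathbf 1)$ has cumulant generating function $\alpha\Lambda$. Since $\mathbb E(V'\mid W)=\alpha W$, we have $\mathbb E(S'\mid Y)=\alpha Y$.

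The Donsker–Varadhan inequality, applied to linear functions, now gives

$$
\mathsf{KL}\big(\text{law of }S'\text{ given }Y\ \big\|\ \text{law of }S'\big)\ge\sup_\xi\{\alpha\,\xi^TY-\alpha\Lambda(\xi)\}=\alpha L(Y).
$$

The expectation of the left side is the mutual information between $S'$ and $Y$, which equals $\mathsf H(Y)-\mathsf H(\sqrt\beta S_\beta)$. Since $Y$ has identity covariance, $\mathsf H(Y)\le\frac p2\log(2\pi e)$. By (A.5),

$$
\limsup\frac{\mathbb EL(Y)}p\le\frac{\log(1/\beta)}{2(1-\beta)}.
$$

The right side tends to $1/2$ as $\beta\uparrow1$. Together with (A.4), this shows that $\mathbb E|L(Y)/p-1/2|\to0$.

*Part 2.* Let $k=p-1$, and let $e_0,\dots,e_k$ be the standard basis. Take the vectors $a_i$ to consist of

- $m$ copies of $e_0/m$;
- $m$ copies of each of the $2k$ vectors $(e_0/k\pm e_j)/m$, $1\le j\le k$;
- $mk$ copies of $-3e_0/(mk)$.

These $n=m(3p-2)$ vectors span $\mathbb R^p$ and sum to zero. They are therefore the influence vectors for the mean of the data $z_i=na_i$. Each occurs at least $m$ times, so $h\le1/m$.

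Taking $\tau=1$, we can write $Y=(x_0,\dots,x_k)$ with

$$
x_0=U+\frac1k\sum_{j=1}^k(w_j+w_j')-3v,\qquad x_j=w_j-w_j'\quad(j\ge1).
$$

Here $U,w_j,w_j'$ are averages of $m$ standard exponentials, $v$ is an average of $mk$ of them, and all are independent. In particular, $x_0=U-1+o_P(1)$.

Put $g(x)=\sup_{|\zeta|<1}\{\zeta x+\log(1-\zeta^2)\}$. This function is convex, differentiable and 1-Lipschitz. It vanishes at zero and is positive elsewhere. In the definition of $L$, write $\xi_0=-mks$ and $\xi_j=m(1+s)\zeta_j$, and optimize over the $\zeta_j$. This gives

$$
\frac{L(Y)}{mk}=\sup_{-1/k<s<1/3}\Big\{-sx_0+\frac{\log(1+ks)}k+\log(1-3s)+2\log(1+s)+\frac1k\sum_{j=1}^kg\big((1+s)x_j\big)\Big\}.
$$

Negative $s$ improve on $s=0$ by at most $O_P(1/k)$. On $[0,1/3)$ the second term tends to zero uniformly. The last term obeys a uniform law of large numbers, because $g$ is Lipschitz. Hence $L(Y)/(mk)\leadsto\Phi(U)$, where

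$$
\Phi(u)=\sup_{0\le s<1/3}\{\Psi(s)-su\},\qquad
\Psi(s)=s+\log(1-3s)+2\log(1+s)+\mathbb Eg\big((1+s)x_1\big).
$$

We have $\Psi'(0)=\mathbb E\{x_1g'(x_1)\}\ge\mathbb Eg(x_1)>0$, and $\Psi'(s)\le\mathbb E|x_1|$ on $[0,1/3)$. Thus $\Phi(u)>\Psi(0)$ for $u<\Psi'(0)$, while $\Phi(u)=\Psi(0)$ for $u\ge\mathbb E|x_1|$. Both ranges have positive probability under the law of $U$, so $\Phi(U)$ is nondegenerate. By Proposition 3.2, $\log N/p\leadsto m\Phi(U)$. ∎

**Proof of Corollary 4.5.** If $c<1/2$, then $\Pr(N\le R)\to0$ by Theorem 4.4(1). By that theorem and Proposition 3.2(1), $-p^{-1}\log D(Y,P_p)\to1/2$ in probability. So if $c>1/2$, the hypotheses of Proposition 3.2(2) hold at $y=Y$ with probability tending to one. ∎
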